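# The Depth of Exact Temporal Logic Trees for Uncertain Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal logic trees reduce control synthesis under signal temporal logic (STL) to nested computations of reachable tubes. We determine what such trees can achieve for uncertain discrete-time systems, when the tree is built from the specification alone and must be correct for every system. First, the least depth of an exact tree is shown to equal a Strahler number of the specification. The lower bound allows any number of time-varying tubes, all Boolean operations, and every quantification of input and disturbance. Second, an exact tree of eventually time-invariant tubes exists if and only if a deterministic very weak automaton accepts the specification. This decides which linear temporal logic objectives are expressible in two-player alternating-time temporal logic with weak until. Third, every bounded STL formula has a computable coupling number $\kappa\in\{1,2,\dots,\infty\}$. If a node may propagate $k\ge\kappa$ tubes jointly, a depth independent of the sampling rate suffices. If $k<\kappa$, the least depth grows linearly with the sampling rate. Bounded "always eventually" and "eventually always" tasks have $\kappa=\infty$. For bounded formulas, the constructed trees give a sound, complete and least restrictive online controller.

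**Keywords:** signal temporal logic, uncertain systems, temporal logic trees, reachability analysis, Strahler number

## 1 Introduction

### 1.1 Motivation and Related Work

Signal temporal logic (Maler and Nickovic, 2004) describes tasks with deadlines. Reachability analysis offers a way to control uncertain nonlinear systems under such tasks. Chen et al. (2018) related elementary STL operators to reachable sets, and Gao et al. (2022) arranged reachable sets into trees for linear temporal logic (LTL). Yu et al. (2021) introduced the tube-based temporal logic tree (tTLT), which is assembled along the syntax of an STL formula. Its shape depends on neither the system nor the sampling rate.

The tTLT is not exact. Intersection overestimates the states that can satisfy a conjunction, and union underestimates those that can satisfy a disjunction. Yu et al. (2021) also exclude formulas such as $\mathsf G_I\mathsf F_J\mu$, on the ground that several obligations must be monitored in parallel. Later work treats deeper nesting (Yu, Tan and Dimarogonas, 2024; Rousseas and Dimarogonas, 2026), detects conflicts between intersected tubes (Jiang et al., 2024), and gives exact decompositions of particular tasks (Chen et al., 2025; Sharpless et al., 2025). To our knowledge, it has not been determined which of these difficulties a better tree can remove and which are inherent in nested reachability.

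Related questions have a long history in logic. Emerson and Halpern (1986) showed that recurrence is not expressible by nesting the operators of computation tree logic (CTL). Rabinovich and Maoz (2001) showed that no finite set of modalities generates CTL\*. The common part of LTL and CTL was studied by Clarke and Draghicescu (1988), and its universal version by Maidl (2000) and Bojańczyk (2008). With a controller playing against a disturbance, the corresponding logic is alternating-time temporal logic (ATL; Alur et al., 2002). Harding et al. (2002) translated Boolean combinations of non-nested objectives into ATL and approximated more general ones.

Several ideas below come from earlier work. That branching forces determinism is a theme of Kupferman et al. (2006) and de Alfaro et al. (2001). Colcombet et al. (2022) use residual languages and adversarial gadgets to characterize the memory of safety strategies. Strahler numbers of decision trees appear as the rank of Ehrenfeucht and Haussler (1989). Stacking the unit intervals of a bounded signal is due to Ouaknine et al. (2009).

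### 1.2 Main Contributions and Organization

We consider trees that depend on the specification only. A tree is *exact* if, in every system, its root is the set of states from which the specification is robustly satisfiable. The contributions are as follows.

(i) For every specification, the least depth of an exact tree of ordinary tubes is given by the Strahler numbers of its residual languages (Theorem 4.1).

(ii) An exact tree of eventually time-invariant ordinary tubes exists precisely for the languages of deterministic very weak automata. Hence it is decidable whether an STL or LTL objective is expressible in two-player ATL with weak until (Theorem 4.2).

(iii) Every bounded STL formula has a computable coupling number, which measures how much parallel monitoring it needs. With at least that many coupled tubes per node, the least depth is bounded over all sampling rates. With fewer, it is linear in the sampling rate (Theorem 5.1).

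(iv) For bounded $\mathsf{GF}$ and $\mathsf{FG}$ tasks, no fixed amount of coupling suffices. For ordinary tubes, we also determine the trade-off between depth and timing tolerance up to a constant factor, for tolerances shorter than the inner window (Theorem 7.1).

Section 2 formulates the problem. Section 3 constructs exact trees and Section 4 proves their optimality. Section 5 treats the sampling rate and Section 6 online control. Section 7 contains case studies and Section 8 concludes.

**Notation.** We write $\mathbb N=\{0,1,\dots\}$. The finite, nonempty finite, and infinite words over $\Sigma$ form $\Sigma^*$, $\Sigma^+$ and $\Sigma^\omega$. The length of $v$ is $|v|$, and $v\preceq y$ means that $v$ is a prefix of $y$. The *residual* of $L\subseteq\Sigma^\omega$ by $v$ is $v^{-1}L=\{\alpha:v\alpha\in L\}$. The languages $\emptyset$ and $\Sigma^\omega$ are called *trivial*.

## 2 Preliminaries and Problem Formulation

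### 2.1 System dynamics

Fix a finite set $\Pi$ of predicates and let $\Sigma=2^\Pi$. A *system* consists of dynamics

$$x_{t+1}=f(x_t,u_t,w_t),\qquad u_t\in U,\quad w_t\in W,$$

with $U$ and $W$ nonempty, and a labelling $\ell(x)\in\Sigma$ that lists the predicates true at $x$. For $C\subseteq\Sigma$, let $[C]=\{x:\ell(x)\in C\}$, and abbreviate $[\{\sigma\}]$ to $[\sigma]$.

A *policy* chooses $u_t$ from $x_0,\dots,x_t$. Dependence on the history is allowed, as in the online algorithm of Yu et al. (2021).

**Definition 2.1.** For $L\subseteq\Sigma^\omega$, the set $\mathrm{Win}(L)$ consists of the initial states from which some policy ensures $\ell(x_0)\ell(x_1)\cdots\in L$ for all disturbances.

### 2.2 Signal temporal logic

Formulas are built from $\top$ and predicates by Boolean operators and $\mathsf U_{[a,b]}$, where $a\le b$ are nonnegative integers or $b=\infty$. The formula $\varphi_1\mathsf U_{[a,b]}\varphi_2$ holds at time $t$ if $\varphi_2$ holds at some $t'\in[t+a,t+b]$ and $\varphi_1$ holds throughout $[t,t']$. As usual, $\mathsf F_I\varphi=\top\mathsf U_I\varphi$ and $\mathsf G_I\varphi=\neg\mathsf F_I\neg\varphi$. We identify $\varphi$ with the set of words that satisfy it at time $0$.

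A formula is *bounded* if all its windows are finite. Its horizon $\|\varphi\|$ is the largest sum of right endpoints along a branch of its syntax tree. Its truth depends only on the first $\|\varphi\|+1$ letters. Let $\varphi_N$ be $\varphi$ with every endpoint multiplied by $N$. This is the same task sampled $N$ times per time unit.

### 2.3 Reachability operators and trees

Let $\mathsf Q$ be one of the prefixes $\exists u\forall w$, $\forall w\exists u$, $\exists u\exists w$ or their duals $\forall u\exists w$, $\exists w\forall u$, $\forall u\forall w$. Define

$$\mathrm{Pre}^{\mathsf Q}(Y)=\{x:\mathsf Q\ \ f(x,u,w)\in Y\}.$$

We write $\mathrm{Pre}$ for $\mathrm{Pre}^{\exists u\forall w}$. Splitting a policy into its first input and its continuations gives

$$\mathrm{Win}(L)=\bigcup_{\sigma\in\Sigma}\Big([\sigma]\cap\mathrm{Pre}\big(\mathrm{Win}(\sigma^{-1}L)\big)\Big).\tag{1}$$

**Definition 2.2 (Tubes and trees).** Fix $k\ge1$.

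- A *tree of depth $0$* is a Boolean combination of predicates.
- A *$k$-tube of depth $d\ge1$* is a family of equations $X_t^i=\Phi_t^i$, for $t\in\mathbb N$ and $1\le i\le k$, together with a choice of its least or its greatest solution. Each $\Phi^i_t$ is a finite combination, by $\cup$ and $\cap$, of trees of depth less than $d$ and terms $\mathrm{Pre}^{\mathsf Q}(X^j_{t+1})$. The $X_t^i$ are its *slices*, and they have depth $d$.
- A *tree of depth $d$* is a finite Boolean combination of predicates and slices of depth at most $d$.

A tree is an expression, which denotes a set of states in each system. A tube is *stationary* if its equations are the same for all large $t$, up to the shift of the time index, and all tubes occurring in them are stationary. A tree is stationary if its tubes are.

The ordinary reachable tubes are $1$-tubes with equations

$$X_t=T_t\cup\big(S_t\cap\mathrm{Pre}^{\mathsf Q}(X_{t+1})\big).\tag{2}$$

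For $\mathsf Q=\exists u\forall w$, the least solution consists of the states from which a policy can keep the trajectory in the sets $S_t$ until it reaches some $T_t$. The greatest solution also accepts trajectories that stay in the $S_t$ forever. These are the standard descriptions of reachability and safety games.

**Remark 2.1.** The maximal and minimal reachable tubes of Yu et al. (2021) have the form (2), with data that change only at the ends of the window. Thus every tTLT is a stationary tree of $1$-tubes. Definition 2.2 allows much more. For example, a tube may call a different subtree for every activation time.

### 2.4 Problem formulation

**Definition 2.3.** A tree is *exact* for $L$ if it denotes $\mathrm{Win}(L)$ in every system. Let $D_k(L)\in\mathbb N\cup\{\infty\}$ be the least depth of an exact tree of $k$-tubes.

The depth counts the tube computations that must be made one after another. In particular, it is a lower bound on the number of tubes.

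**Problem 2.1.** Determine $D_1(\varphi)$ and construct a tree that attains it. For bounded $\varphi$, determine the growth of $D_k(\varphi_N)$ with $N$.

**Example 2.1.** Exactness matters for online control. Let $x_{t+1}=x_t+u_t$, $|u_t|\le1$, $x_0=0$, and

$$\varphi=\mathsf F_{[0,3]}(x\ge1)\wedge\mathsf F_{[0,3]}(x\le-1).$$

The trajectory $0,1,0,-1$ satisfies $\varphi$. The tubes of the two conjuncts are $\{x\ge t-2\}$ and $\{x\le2-t\}$. The inputs $u_0=u_1=0$ keep the state in both tubes, but then no input $u_2$ does. So intersecting the control sets of the branches need not remain feasible, contrary to the statement of Theorem 5.1 in Yu et al. (2021).

## 3 Threads and Tree Construction

By (1), one tube can follow one sequence of residuals through time. The next definition records how often that sequence must be abandoned.

**Definition 3.1 (Thread).** A *thread* of $L$ is a sequence of languages $L_0=L,L_1,\dots$ and sets $C_0,C_1,\ldots\subseteq\Sigma$ such that $\sigma^{-1}L_t=L_{t+1}$ for all $\sigma\in C_t$. It ends at the first $t$ with $C_t=\emptyset$. If it never ends, the set of words $C_0C_1\cdots$ is required to be contained in $L$ or disjoint from $L$. The *exits* of the thread are the languages $\sigma^{-1}L_t$ with $\sigma\notin C_t$.

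**Definition 3.2 (Strahler number).** Put $\mathrm{St}(L)=0$ for trivial $L$. Otherwise $\mathrm{St}(L)$ is the least $d\ge1$ such that $L$ has a thread whose exits all have Strahler number less than $d$. If there is no such $d$, put $\mathrm{St}(L)=\infty$.

For bounded formulas, this is the usual Horton–Strahler number of the decision diagram. Let $L$ be nontrivial and $m=\max_\sigma\mathrm{St}(\sigma^{-1}L)$. Then

$$\mathrm{St}(L)=\begin{cases}m+1,&\text{if two distinct residuals }\sigma^{-1}L\text{ attain }m,\\ m,&\text{otherwise.}\end{cases}\tag{3}$$

Indeed, each $\sigma^{-1}L$ is an exit of a given thread or inherits its tail, so $\mathrm{St}(L)\ge m$. Taking $C_0=\emptyset$ gives $\mathrm{St}(L)\le m+1$. Of two distinct residuals, at least one is an exit. If only one residual attains $m$, then $m\ge1$ and its thread extends backwards to $L$. In particular, a language that depends only on the first $n$ letters has Strahler number at most $n$.

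**Proposition 3.1.** If $1\le\mathrm{St}(L)\le d$, then $\mathrm{Win}(L)$ is a slice of a $1$-tube of depth $d$. For every $L$,

$$D_1(L)\le\max_{\sigma}\mathrm{St}(\sigma^{-1}L).$$

*Proof.* If $Y$ is a slice, then $\mathrm{Pre}(Y)$ is a slice of the same depth: discard the equations before $Y$ and prepend one equation. If $M$ is trivial, then $\mathrm{Pre}(\mathrm{Win}(M))$ has depth $0$.

We use induction on $d$. Take a thread whose exits have Strahler number less than $d$. In (2), use $\mathrm{Pre}$ and

$$S_t=[C_t],\qquad T_t=\bigcup_{\sigma\notin C_t}\Big([\sigma]\cap\mathrm{Pre}\big(\mathrm{Win}(\sigma^{-1}L_t)\big)\Big).$$

These are trees of depth less than $d$. After the end of a finite thread, put $X_t=\emptyset$. Choose the greatest solution if the thread is infinite and $C_0C_1\cdots\subseteq L$, and the least solution otherwise.

Suppose that a trajectory first leaves the sets $S_t$ at time $t$. By (1), the controller can still enforce $L$ exactly when $x_t\in T_t$. A trajectory that never leaves them belongs to $L$ exactly when the greatest solution was chosen. Hence $X_0=\mathrm{Win}(L)$. The second assertion follows from (1). ∎

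## 4 Semantic Connection between Specifications and Trees

We now prove that no other arrangement of tubes has smaller depth. The idea is to build a state at which the disturbance hides one successor from all subtrees that do not already solve the residual task.

The lower bounds use only systems with countably many states and $U=W=[0,1]$. A *point* is such a system with an initial state. In the lower-bound arguments, inclusions between trees and winning sets are understood over all points. Trees and winning sets are *local*: membership of a point depends only on the part of the system reachable from it.

The *path* of $\alpha\in\Sigma^\omega$ is the point whose only trajectory has labels $\alpha$. It lies in $\mathrm{Win}(L)$ exactly when $\alpha\in L$. Therefore $\mathrm{Win}(K)\subseteq\mathrm{Win}(L)$ implies $K\subseteq L$.

**Definition 4.1.** A tree $Y$ *interpolates* $(K,L)$ if $\mathrm{Win}(K)\subseteq Y\subseteq\mathrm{Win}(L)$.

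### 4.1 Following a tree along a word

**Lemma 4.1.** The complement of a slice is a slice of the same depth. Every tree $\Theta$ of depth $d$ is a Boolean combination of predicates and terms $\mathrm{Pre}^{\mathsf Q}(Y)$, where $Y$ ranges over a finite family $\mathcal Y(\Theta)$ of slices of depth at most $d$ that is closed under complement. Both constructions preserve stationarity.

*Proof.* To complement a tube, exchange $\cup$ and $\cap$, dualize the prefixes, complement the subtrees, and exchange least and greatest solutions. For the second claim, replace each slice in $\Theta$ by the right side of its equation and apply induction to the trees of smaller depth in it. Then add complements. ∎

**Lemma 4.2 (Masking).** Let $K\ne\emptyset$, $L\neq\Sigma^\omega$ and $\sigma\in\Sigma$. Let $\mathcal Y$ be a finite family of trees, closed under complement, none of which interpolates $(K,L)$. Then every point $y$ can be made a successor of a new initial state $\Xi[y]$ with label $\sigma$, in a way that does not depend on $y$, such that:

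(a) for all $Y\in\mathcal Y$ and all $\mathsf Q$, whether $\Xi[y]\in\mathrm{Pre}^{\mathsf Q}(Y)$ does not depend on $y$;

(b) one control move leads to $y$ or to finitely many fixed points of $\mathrm{Win}(K)$, as the disturbance chooses, and every other move can lead to a fixed point outside $\mathrm{Win}(L)$.

*Proof.* We specify a finite list of *options*, each a finite nonempty set of points, using disjoint copies of the systems involved. The input selects an option. The disturbance selects a choice function, which picks one member of every option. Both selections are coded by partitions of $[0,1]$ into intervals. The next state is the member picked from the selected option.

At such a state, the prefixes $\exists u\forall w$ and $\forall w\exists u$ both say that some option is contained in $Y$. The prefix $\exists u\exists w$ says that some option meets $Y$. The other three prefixes are the negations of these statements for the complement of $Y$.

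Fix a path $q_0\notin\mathrm{Win}(L)$. The main option is $P\cup\{y\}$, where $P$ is initially empty. For each $Y\in\mathcal Y$, do the following.

1. If there is a point in $\mathrm{Win}(K)\setminus Y$, add one to $P$. Otherwise there is a point $q\in Y\setminus\mathrm{Win}(L)$, since $Y$ does not interpolate. In that case add the option $\{q\}$.
2. If $Y$ contains any point $z$, add one option $\{z,q_0\}$.

By step 1, either the main option is never contained in $Y$, or a fixed option always is. By step 2, either no option ever meets $Y$, or a fixed option always does. This proves (a). Property (b) holds by construction. ∎

**Lemma 4.3 (Selection).** Let a tree $\Theta$ of depth $d$ interpolate $(K,L)$. Put $K'=\sigma^{-1}K$ and $L'=\sigma^{-1}L$, and suppose that $K'\ne\emptyset$ and $L'\neq\Sigma^\omega$.

(i) Some member of $\mathcal Y(\Theta)$ interpolates $(K',L')$.

(ii) If $\Theta$ is a slice $X_t^i$ of a $k$-tube of depth $d$, then $(K',L')$ is interpolated by one of $X^1_{t+1},\dots,X^k_{t+1}$ or by a slice of depth less than $d$.

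*Proof.* Fix points $p\in\mathrm{Win}(K')$ and $q\notin\mathrm{Win}(L')$. For any $\Xi$ that Lemma 4.2 provides for $(K',L')$, property (b) and (1) give $\Xi[p]\in\mathrm{Win}(K)$ and $\Xi[q]\notin\mathrm{Win}(L)$. Hence

$$\Xi[p]\in\Theta,\qquad\Xi[q]\notin\Theta.\tag{4}$$

If (i) fails, mask $\mathcal Y(\Theta)$. Then membership of $\Xi[y]$ in $\Theta$ is independent of $y$, contradicting (4).

Suppose that (ii) fails. Mask the families $\mathcal Y(\Theta')$ of all lower trees $\Theta'$ in $\Phi^i_t$. Also mask each $X_{t+1}^j$ whose complement does not interpolate $(K',L')$, together with that complement. For every remaining $j$ the complement interpolates, so $p\notin X^j_{t+1}$ and $q\in X^j_{t+1}$. Thus no term of $\Phi_t^i$ changes from true to false when $\Xi[p]$ is replaced by $\Xi[q]$. Since $\Phi_t^i$ is monotone in its terms, this contradicts (4). ∎

### 4.2 The least depth

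**Lemma 4.4.** Suppose that $\mathrm{Win}(L)$ is a slice of a $1$-tube of depth $d$. Then $L$ has a thread such that, for every nontrivial exit $M$, the set $\mathrm{Win}(M)$ is a slice of depth less than $d$. If the tube is stationary, these slices are stationary and the thread is finite or eventually constant.

*Proof.* Renumber time so that $X_0=\mathrm{Win}(L)$. Let $\mathcal Y_t$ be the union of the families $\mathcal Y(\Theta')$ over the lower trees $\Theta'$ in $\Phi_t$.

*Step 1: the sequence.* Put $L_0=L$, and suppose that $X_t=\mathrm{Win}(L_t)$. Let $C_t$ consist of the letters $\sigma$ for which $M=\sigma^{-1}L_t$ is nontrivial and $\mathrm{Win}(M)$ equals no member of $\mathcal Y_t$. For such a letter, let $\Xi_{t,\sigma}$ mask $\mathcal Y_t$ for the pair $(M,M)$. By (b) and (1),

$$\Xi_{t,\sigma}[y]\in X_t\iff y\in\mathrm{Win}(M).$$

At $\Xi_{t,\sigma}[y]$, all lower trees in $\Phi_t$ have fixed values, and all successors other than $y$ are fixed. So the value of $\Phi_t$ there is a monotone function of the single bit "$y\in X_{t+1}$". This function is not constant, because $M$ is nontrivial. It is therefore the identity, and $X_{t+1}=\mathrm{Win}(M)$.

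Since $\mathrm{Win}(M)$ determines $M$, all letters of $C_t$ give the same residual, which we call $L_{t+1}$. The exits have the required form by the definition of $C_t$.

*Step 2: infinite words.* Suppose that the sequence never ends, and let $\alpha=\sigma_0\sigma_1\cdots\in C_0C_1\cdots$. Form the countable system with distinct states $s_t=\Xi_{t,\sigma_t}[s_{t+1}]$, $t\in\mathbb N$.

We claim that $s_0\in\mathrm{Win}(L)$ if and only if $\alpha\in L$. If $\alpha\in L$, the controller selects the main option at every $s_t$. The trajectory then either has labels $\alpha$ or moves from some $s_t$ to a side point of $\mathrm{Win}(L_{t+1})$, from which the controller wins. If $\alpha\notin L$, the disturbance moves to $s_{t+1}$ as long as the main option is selected. As soon as another option is selected, it moves to a point outside $\mathrm{Win}(L_{t+1})$. No policy wins in this case.

By Step 1, the equation of the tube at $s_t$ reads "$s_t\in X_t$ if and only if $s_{t+1}\in X_{t+1}$". Delete $s_t$ from $X_t$ for every $t$. The resulting family $X'$ satisfies $\Phi(X')\subseteq X'$, so it contains the least solution by the Knaster–Tarski theorem. Thus $s_0\notin X_0$ if the tube uses the least solution. Dually, $s_0\in X_0$ if it uses the greatest. Hence whether $\alpha\in L$ does not depend on $\alpha$, and we have a thread.

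For a stationary tube, $X_t$ and $\mathcal Y_t$ are eventually constant. Then so are $L_t$ and $C_t$, unless the thread ends. ∎

**Theorem 4.1.** For every $L\subseteq\Sigma^\omega$, and in particular for every STL formula,

$$D_1(L)=\max_{\sigma\in\Sigma}\mathrm{St}(\sigma^{-1}L).$$

*Proof.* Proposition 3.1 gives the upper bound. By Lemma 4.4 and induction on $d$, if $\mathrm{Win}(M)$ is a slice of depth $d$, then $\mathrm{St}(M)\le d$. Now let $\Theta$ be an exact tree of depth $d$. By Lemma 4.3(i) with $K=L$, each $\sigma^{-1}L$ is trivial or has a slice of depth at most $d$ as its winning set. Hence $\mathrm{St}(\sigma^{-1}L)\le d$. ∎

**Remark 4.1.** For bounded formulas, uncertainty is the only reason for nesting. Without disturbances, the satisfiable set is a finite union of tubes of depth $1$, one for each satisfying word of length $\|\varphi\|+1$.

**Remark 4.2.** All our lower bounds for bounded formulas hold even if correctness is required only for linear systems with $U=W=[0,1]$ and predicates that are finite unions of (not necessarily closed) boxes.

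Indeed, Step 2 above is then not needed, and paths can be cut off after the horizon. So the proofs run within the finite systems whose moves are coded by intervals and whose trajectories all reach an absorbing state labelled $\emptyset$. If this happens within $n$ steps, the system is reproduced by a shift register that starts at zero and stores the last $n$ triples $(1,u,w)$, the $1$ coming from a constant state. Label the register by the state that the stored moves lead to, and by $\emptyset$ once it is full. This correspondence preserves labels and transitions, and hence trees and winning sets.

### 4.3 Stationary trees

A *deterministic very weak automaton* is a finite complete deterministic automaton whose only cycles are self-loops. It accepts an infinite word if the state in which the run settles is accepting.

By ATL we mean the logic with two players, the controller and the disturbance, and the operators next, until and weak until for all four coalitions. Including weak until matters (Laroussinie et al., 2008). We interpret ATL over all systems, finite or infinite.

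**Theorem 4.2.** For $L\subseteq\Sigma^\omega$, the following are equivalent.

(i) $L$ has an exact stationary tree of $1$-tubes.

(ii) One ATL formula defines $\mathrm{Win}(L)$ in every system.

(iii) A deterministic very weak automaton accepts $L$.

(iv) $L$ has finitely many residuals, and the graph with edges $M\to\sigma^{-1}M$ has no cycles other than self-loops. Moreover, for each residual $M$, the set $C_M^\omega$ is contained in $M$ or disjoint from it, where $C_M=\{\sigma:\sigma^{-1}M=M\}$.

These conditions are decidable for STL formulas, bounded or not, and for LTL formulas.

*Proof.* (ii)⇒(i). Each ATL operator is a stationary instance of (2).

(i)⇒(iii). First let $\mathrm{Win}(L)$ be a stationary slice, and use induction on its depth. The thread of Lemma 4.4 gives a finite chain of states, with a self-loop at the end if the thread is infinite. That last state is accepting when the words of the thread lie in $L$. There are finitely many exits, and each has a very weak automaton by induction. Attach these automata to the chain. For a general tree, apply Lemma 4.3(i) and add an initial state.

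(iii)⇒(ii). Work backwards through the automaton. A state with language $M$ and loop letters $C$ gives the constant thread $L_t=M$, $C_t=C$. The tube of Proposition 3.1 for this thread is an until or a weak until of the controller. Its target is built from predicates and next operators applied to formulas already constructed.

(iv)⇒(iii). Use the residuals as states, and let $M$ be accepting when $C_M^\omega\subseteq M$.

(iii)⇒(iv). Every residual is the language of a state. Let $v^{-1}M=M$ with $v$ nonempty. Reading $v$ repeatedly from a state with language $M$, the run settles in a state that has language $M$ and loops on every letter of $v$. So every letter of $v$ lies in $C_M$, which excludes other cycles. If $C_M\ne\emptyset$, take $v$ to list $C_M$. The state obtained treats all words of $C_M^\omega$ alike.

Finally, an STL formula with integer windows can be rewritten in LTL and translated into a deterministic parity automaton. The residuals are the languages of its reachable states. Condition (iv) is then a finite number of inclusion tests between $\omega$-regular languages. ∎

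## 5 Dependence on the Sampling Rate

The shape of a tTLT does not change when the sampling is refined. We now determine when exact trees of bounded depth exist under such refinement.

### 5.1 Definitions and notations

Fix a bounded formula $\varphi$ and put $h=\|\varphi\|+1$. Arrange a word of length $hN$ in $h$ rows and $N$ columns, with the letter at time $iN+j$ in row $i$ and column $j$.

**Lemma 5.1.** One can compute a deterministic finite automaton $\mathcal A$ over $\Sigma^h$ that, for every $N\ge1$, reads the columns and accepts exactly the arrays satisfying $\varphi_N$. Repeating the last column does not change acceptance.

*Proof.* Time is ordered lexicographically on pairs $(i,j)$, and adding $aN$ adds $a$ to the row. Quantification over times is thus a finite Boolean combination, over rows, of quantifications over columns. By induction, "$\psi_N$ holds at $(i,j)$" is a first-order formula in $j$ that is independent of $N$, whenever $i+\|\psi\|<h$. Such formulas translate effectively into finite automata.

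For the second claim, define $\pi(i(N+1)+j)=iN+\min(j,N-1)$ for $0\le j\le N$. This map is monotone and onto, so it maps $[t,t']$ onto $[\pi(t),\pi(t')]$. Also $\pi(t+N+1)=\pi(t)+N$. By induction on $\psi$, the word $\alpha\circ\pi$ satisfies $\psi_{N+1}$ at $t$ exactly when $\alpha$ satisfies $\psi_N$ at $\pi(t)$. ∎

A *history* is a word $v$ of length $iN+j$ with $0\le i<h$ and $0\le j<N$. It fills the first $j$ columns to height $i+1$ and the others to height $i$. It is thus a pair $(\lambda,\rho)$ with $\lambda\in(\Sigma^{i+1})^*$ and $\rho\in(\Sigma^i)^+$. A *completion* extends each column to height $h$. Define:

- $R(\lambda)$, the set of states that $\mathcal A$ reaches on completions of $\lambda$;
- $E(\rho)$, the set of pairs of states such that some completion of $\rho$ is accepted from exactly one of the two.

The *type* of $v$ is $\tau(v)=(i,R(\lambda),E(\rho))$.

For $c\in\Sigma^i$, the set $R(\lambda(c,\sigma))$ is determined by $R(\lambda)$ and $(c,\sigma)$, and $E(c\rho)$ is determined by $c$ and $E(\rho)$. Write these operations as $R\cdot(c,\sigma)$ and $c\cdot E$. The *type graph* $\Gamma$ has as vertices the types that occur for any $N$, and as edges

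$$(i,R,c\cdot E)\xrightarrow{(c,\sigma)}(i,R\cdot(c,\sigma),E).$$

It is finite and computable, and $|\Gamma|$ denotes its number of vertices. Appending a letter to a history either follows an edge or completes a row. The *base* of a walk is its sequence of labels $c$.

Consider two walks from $(i,R,E)$ that have the same base and end with the same third component $E'$. Call them *separated* if, for some state in $R$ and some common filling of the rows above $i$, their labels lead $\mathcal A$ from that state to a pair in $E'$. If $vr$ and $vr'$ are histories of equal length in the same row as $v$, then

$$(vr)^{-1}\varphi_N\neq(vr')^{-1}\varphi_N\iff\text{the walks traced by $r$ and $r'$ are separated.}\tag{5}$$

This holds because a common continuation makes three independent choices: it completes the columns before $r$, the columns of $r$, and the columns after $r$.

**Definition 5.1 (Coupling number).** A *fan* is a set of closed walks at one vertex of $\Gamma$, with a common base, whose initial segments of some common length are pairwise separated. The *coupling number* $\kappa(\varphi)\in\{1,2,\dots,\infty\}$ is the supremum of the sizes of fans.

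Closed walks at one vertex with a common base have the same third component at every position, since that component is determined backwards. So separation is defined for their initial segments.

### 5.2 Constant or linear depth

**Theorem 5.1.** Let $\varphi$ be a bounded STL formula and let $k\ge1$ be fixed.

(i) If $k\ge\kappa(\varphi)$, then $D_k(\varphi_N)\le|\Gamma|$ for all $N$. This bound is met by a tree whose number of tubes is polynomial in $N$.

(ii) If $k<\kappa(\varphi)$, there is $\varepsilon>0$ such that $\varepsilon N\le D_k(\varphi_N)\le\|\varphi\|N$ for all large $N$.

(iii) The number $\kappa(\varphi)$ is computable, including whether it is infinite.

*Proof of (i).* Fix $N$ and write $L=\varphi_N$. "Component" means strongly connected component of $\Gamma$.

*Step 1: bundles.* For each history $v$, choose a longest history $z(v)\succeq v$ whose type lies in the component of $\tau(v)$. Put

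$$B(v)=\{y:\ v\preceq y\preceq z\text{ for some history }z\text{ with }|z|=|z(v)|,\ \tau(z)=\tau(z(v))\}.$$

These words $z$ share the completed rows of $v$, so they trace walks from $\tau(v)$ to $\tau(z(v))$ with a common base. Appending one fixed return walk closes them all. By (5), the words of $B(v)$ of any given length therefore have at most $\kappa(\varphi)\le k$ distinct residuals.

Call $y\sigma$ an *escape* of $v$ if $y\in B(v)$ and $y\sigma\notin B(v)$. A *chain* is a sequence of histories, each of which is an escape of the previous one.

*Step 2: chains have at most $|\Gamma|$ members.* A component is never re-entered, so the members of a chain with types in one component $S$ are consecutive. Call them $v_1,\dots,v_n$. By maximality, $|z(v_1)|\ge\dots\ge|z(v_n)|$. Let $y_m$ be the prefix of $z(v_m)$ of length $|z(v_n)|$. Then $v_m\preceq y_m$ and $\tau(y_m)\in S$.

Suppose that $\tau(y_m)=\tau(y_{m'})$ with $m<m'$, and write $z(v_m)=y_mr$. Then $y_{m'}r$ has the same length and type as $z(v_m)$. Since $v_m\preceq v_{m+1}\preceq y_{m'}r$, we get $v_{m+1}\in B(v_m)$, a contradiction. Hence $n\le|S|$. Summing over components proves the claim.

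*Step 3: the tubes.* Let $\eta(v)\le|\Gamma|$ be the largest number of members of a chain starting at $v$. We show by induction on $\eta(v)$ that $\mathrm{Win}(v^{-1}L)$ is a slice of depth $\eta(v)$.

For each length, take one variable for each residual of the words of $B(v)$ of that length, and choose a representative word $y$. Give the variable the right side $\bigcup_\sigma([\sigma]\cap\mathrm{Pre}(Z_\sigma))$. If $y\sigma\in B(v)$, then $Z_\sigma$ is the variable of $y\sigma$. Otherwise $Z_\sigma=\mathrm{Win}((y\sigma)^{-1}L)$. In the latter case $\mathrm{Pre}(Z_\sigma)$ is a tree of smaller depth, either by induction or because $|y\sigma|=hN$ and the residual is trivial. Set unused variables to $\emptyset$.

By (1) and backward induction on the length, each variable equals the winning set of its residual. Taking $v$ empty gives the depth bound. Each tube calls at most $k|\Sigma|N$ lower tubes, so the total number is polynomial in $N$.

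*Proof of (ii).* The upper bound follows from (3) and Proposition 3.1.

For the lower bound, take a fan of $k+1$ closed walks at $(i,R(\lambda),E(\rho))$. Let their base $\gamma$ have length $p$, and let their initial segments of length $e$ be separated. Their sequences of letters $\sigma$ are *blocks* $r_0,\dots,r_k\in\Sigma^p$.

First let $N=|\lambda|+np+|\rho|$ with $n\ge2$, and start from the history $(\lambda,\gamma^n\rho)$. Since the walks are closed, each block appended traces its walk and restores the type. By (5), we obtain:

(∗) After any sequence of fewer than $n$ blocks, the $k+1$ extensions by the first $e$ letters of a block have distinct residuals.

By Lemma 5.1, a continuation that distinguishes two of these histories still does so after the last column is repeated. So, after padding $\rho$, property (∗) holds for all large $N$ with $n=\lfloor(N-|\lambda|-|\rho|)/p\rfloor$. It also shows that all words met during the first $n-1$ blocks, and their prefixes, have nontrivial residuals.

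Let an exact tree of $k$-tubes have depth $d$. Apply Lemma 4.3 letter by letter up to the end of an arbitrary first block. This gives a slice of depth at most $d$ that equals the winning set of the current residual.

From there, apply Lemma 4.3(ii) along each of the $k+1$ extensions in (∗). If the depth dropped along none of them, they would end at $k+1$ distinct slices of one tube at one time, which is impossible. Choose a block along which the depth drops, and follow it to its end. This can be done for blocks $2,\dots,n-1$, and the final slice has depth at least $1$. Hence $d\ge n-1$.

*Proof of (iii).* Fix a vertex, and consider a base $\gamma$ with a marked position $e$. On the closed walks at that vertex with base $\gamma$, not being separated at $e$ is an equivalence relation, by (5). The largest fan with these data has one walk from each class.

A closed walk is determined by its base and its block $r$. Being closed and being separated are regular conditions on the labels. By closure under Boolean operations and projection, the marked words $(\gamma,e,r)$ in which $r$ is lexicographically least in its class form an effectively regular language.

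Take a deterministic automaton for this language that remembers the last letter read, and erase $r$ from its input. The resulting nondeterministic automaton has, on $(\gamma,e)$, exactly one accepting run per class. It is decidable whether the number of accepting runs of a finite automaton is bounded over all inputs (Weber and Seidl, 1991). Applying this test at every vertex decides whether $\kappa(\varphi)<\infty$. If it is finite, we find its value by testing, for $m=1,2,\dots$, whether some input has $m$ distinct accepting runs. Each such test is an emptiness test for a product automaton. ∎

**Remark 5.1.** Lemma 4.3 uses only that slices are local and satisfy their equations. It does not use that the solution is least or greatest. The winning sets of a Büchi or parity game on the product with a $k$-state deterministic automaton satisfy such equations, even when the automaton reads lower trees. Thus Theorem 5.1(ii) and the lower bound in Theorem 7.1 also hold when these game solvers are allowed as nodes.

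**Example 5.1.** Let $\varphi=\mathsf G_{[0,1]}(\mu_1\to\mathsf F_{[0,1]}\mu_2)\wedge\mathsf G_{[1,2]}\neg\mu_2$. After $t$ letters, for $1\le t\le N$, the formula $\varphi_N$ has two residuals, according to whether a request $\mu_1$ is pending. For $t<N$, each of them leads to both residuals at the next time. So $D_1(\varphi_N)$ grows linearly, by (3) and Theorem 4.1. There are never more than two nontrivial residuals at one time, so a single $2$-tube is exact. Hence $\kappa(\varphi)=2$.

## 6 Online Control Synthesis

Let $\varphi$ be bounded, and take the tree from Proposition 3.1 or Theorem 5.1(i). In both, the expression for $\mathrm{Win}(M)$ names the set $\mathrm{Win}(\sigma^{-1}M)$ for each letter $\sigma$. The standard residual-based safety controller can therefore be run with one pointer into the tree.

**Algorithm 1.** Set $M_{-1}=\varphi$. For $t=0,\dots,\|\varphi\|$:

1. Measure $x_t$ and move the pointer to $\mathrm{Win}(M_t)$, where $M_t=\ell(x_t)^{-1}M_{t-1}$.
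2. Compute $\mathbb U_t=\{u\in U:f(x_t,u,w)\in\mathrm{Win}(M_t)\text{ for all }w\in W\}$.
3. If $\mathbb U_t=\emptyset$, report infeasibility. Otherwise apply any $u_t\in\mathbb U_t$.

**Proposition 6.1.** For every system and every bounded $\varphi$, we have $\mathbb U_0\neq\emptyset$ if and only if $x_0\in\mathrm{Win}(\varphi)$. In that case all $\mathbb U_t$ are nonempty and the trajectory satisfies $\varphi$. After any input outside $\mathbb U_t$, no policy can guarantee $\varphi$. A tree of depth $d$ activates at most $d$ tubes along a trajectory.

*Proof.* By (1), $\mathbb U_t\ne\emptyset$ exactly when $x_t\in\mathrm{Win}(M_{t-1})$. An input in $\mathbb U_t$ gives $x_{t+1}\in\mathrm{Win}(M_t)$, so feasibility persists. The residual $M_{\|\varphi\|}$ is trivial and has a nonempty winning set, so it equals $\Sigma^\omega$. An input outside $\mathbb U_t$ lets the disturbance leave $\mathrm{Win}(M_t)$. Finally, each change of tube lowers the depth. ∎

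## 7 Case Studies

### 7.1 Non-nested tasks

**Proposition 7.1.** Let $\varphi$ be a Boolean combination of $m$ formulas, each consisting of one temporal operator with propositional arguments. Then $D_1(\varphi)\le m$. Equality holds for $\bigwedge_{i=1}^m\mathsf F_{[0,T]}\mu_i$ with distinct predicates and $T\ge m$.

*Proof.* Along a word, each of the $m$ formulas is pending until it is settled as true or false, and its status then stays fixed. The time and the statuses determine the residual. The letters that change no status define a thread. If no status ever changes again, pending $\mathsf G$ formulas are true and pending $\mathsf F$ and $\mathsf U$ formulas are false, so the verdict on the thread is constant. Every exit has fewer pending formulas. Induction gives $\mathrm{St}(\sigma^{-1}\varphi)\le m$.

For the conjunction, consider a residual with $r\ge1$ unvisited targets and at least $r$ letters left. We claim that its Strahler number is at least $r$. For $r=1$ it is nontrivial. For $r\ge2$, visiting either of two targets gives distinct residuals with $r-1$ targets, and (3) applies. Now use Theorem 4.1 with the first letter $\emptyset$. ∎

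Bounded non-nested formulas therefore have coupling number $1$. Even so, a conjunction of $m$ reach tasks needs $m$ nested tube computations, and no Boolean combination of shallower trees can replace them.

### 7.2 Recurrence and persistence tasks

Fix $T\ge1$ and put

$$\mathrm{Rec}_b=\mathsf G_{[0,T]}\mathsf F_{[0,b]}\mu,\qquad\mathrm{Per}_b=\mathsf F_{[0,T]}\mathsf G_{[0,b]}\mu.$$

We allow a tolerance of $s\ge0$ samples in the inner window. The tree must contain every state that can enforce the stricter task, and only states that can enforce the weaker one. Exactness is the case $s=0$.

**Theorem 7.1.** Let $k(s+1)\le b$. Every tree of $k$-tubes that interpolates $(\mathrm{Rec}_b,\mathrm{Rec}_{b+s})$ in all systems has depth at least

$$\frac{T}{k(s+1)+1}.$$

A tree of $1$-tubes of depth $\lceil T/(s+1)\rceil+1$ suffices. Both statements also hold for $(\mathrm{Per}_{b+s},\mathrm{Per}_b)$.

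*Proof.* Write $1$ for the letter $\{\mu\}$ and $0$ for $\emptyset$. Put $K=\mathrm{Rec}_b$, $L=\mathrm{Rec}_{b+s}$, $\Delta=s+1$ and $p=k\Delta+1$. Define blocks

$$r_i=1^{p-i\Delta}0^{i\Delta},\qquad0\le i\le k.$$

Consider the letter $1$ followed by $n=\lfloor(T-1)/p\rfloor$ blocks. Any prefix of such a word lies in $K$ when continued by $1^\omega$, and lies outside $L$ when continued by $0^\omega$. So Lemma 4.3 applies along all these words.

Let $v$ consist of the letter $1$ and fewer than $n$ blocks, and let $i<j$. If one slice interpolated the residual pairs of both $vr_i$ and $vr_j$, we would have $(vr_i)^{-1}K\subseteq(vr_j)^{-1}L$. The word $0^{b-i\Delta}1^\omega$ lies in the left side. After $vr_j$, however, it creates a run of at least $b+s+1$ zeros starting no later than $T$. So it does not lie in the right side.

The $k+1$ blocks thus lead to $k+1$ distinct slices. By Lemma 4.3(ii), the depth drops along at least one of them. Repeating this $n$ times shows that the tree has depth at least $n+1\ge T/p$.

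For the upper bound, let $\psi$ be the conjunction of $\mathsf F_{[t,t+b]}\mu$ over $t=T$ and the multiples $t$ of $\Delta$ in $[0,T)$. Clearly $K\subseteq\psi$. Every time in $[0,T]$ is followed within $s$ steps by one of these checkpoints, so $\psi\subseteq L$. There are $\lceil T/\Delta\rceil+1$ conjuncts, and Proposition 7.1 applies.

For persistence, the pair is $(\Sigma^\omega\setminus L,\Sigma^\omega\setminus K)$ with $\mu$ negated. The same words, with $0$ and $1$ exchanged, satisfy the hypotheses of Lemma 4.3 and violate the corresponding inclusion with $i$ and $j$ exchanged. The formula $\neg\psi$, with $\mu$ negated, gives the upper bound. ∎

Taking $s=0$ and $T=b=N$, Theorem 5.1 gives

$$\kappa(\mathsf G_{[0,1]}\mathsf F_{[0,1]}\mu)=\kappa(\mathsf F_{[0,1]}\mathsf G_{[0,1]}\mu)=\infty.$$

The first value confirms the obstacle noted by Yu et al. (2021). The second shows that the same obstacle to exactness occurs inside their fragment.

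Their parking task contains $\mathsf F_{[0,10]}\mathsf G_{[0,30]}\mu_1$ with sampling period $0.05$ s, so $T=200$ and $b=600$. The tTLT of this subformula has depth $2$, whereas a tree that is exact for it in all systems needs depth at least $100$. If completeness is required only for a dwell time one second longer, then $s=20$, and the least depth with ordinary tubes is $10$ or $11$.

## 8 Conclusion

For trees that must be correct for all uncertain systems, the least nesting depth of reachable tubes is a Strahler number of the specification. This characterization decides when an exact stationary tree exists. For bounded STL formulas, a computable coupling number separates bounded depth from depth linear in the sampling rate.

The lower bounds do not exclude shallower trees tailored to a particular system, and we have not bounded the cost of computing a single tube or the coupling number. The corresponding classification for linear systems with convex predicates is left open.
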